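# Relaxation Methods with a Square-Root Rate of Convergence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-stationary relaxation with complex parameters can attain the exponent of Chebyshev acceleration, although each step changes at most two unknowns and no step increases the energy of the error. The result applies, in exact arithmetic, to consistent Hermitian positive semi-definite systems of large order $N$ whose largest eigenvalue is at most a fixed multiple of the mean eigenvalue. After diagonal scaling, this covers such systems with boundedly many non-zero entries per row. If $\kappa$ is the ratio of the extreme non-zero eigenvalues, then $N\kappa^{1/2+\epsilon}(\log N)^{O(1)}$ steps, drawn at random in advance, halve the error with high probability. The exponent $1/2$ cannot be lowered for prescribed steps of this kind. The constants are far too large for practical use.

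---

Let $Ay=c$ be a consistent system whose matrix is Hermitian and positive semi-definite. Kahan (1966) studied the iteration

$$y_{n+1}=y_n+(1+\delta_n)\,\frac{f_n^*(c-Ay_n)}{f_n^*Af_n}\,f_n ,\qquad |\delta_n|\le d<1, \tag{1}$$

where the directions $f_n$ come from a finite, possibly redundant, spanning set and the $\delta_n$ may be complex. A step with $f_n^*Af_n=0$ is skipped. No step increases the error in the semi-norm $\|v\|_A=(v^*Av)^{1/2}$. Kahan proved geometric convergence and left open how the directions and parameters should be chosen for speed.

The benchmark is Young's (1954) theorem: for a consistently ordered matrix with property A, over-relaxation reduces the number of sweeps from order $\kappa$ to order $\sqrt\kappa$. Kahan (1958) obtained an approximate extension to Stieltjes matrices; see Varga (1962). The recent acceleration theorem of Peng and Yin (2024) concerns two blocks. Without such structure, the available bounds are linear in $\kappa$ (Oswald and Zhou, 2017).

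The general methods that achieve $\sqrt\kappa$ lie outside (1). Conjugate gradients and accelerated coordinate descent (Nesterov, 2012; Lee and Sidford, 2013) carry additional vectors. Long-step schedules (Young, 1953; compare Altschuler and Parrilo, 2025) use steps that can increase the energy.

We show that neither device is needed. Suppose that

$$\operatorname{tr}A=N,\qquad\text{the non-zero eigenvalues of } A \text{ lie in } [1/\kappa,\ \beta], \tag{2}$$

where $N$ is the order of $A$ and $\beta$ is regarded as fixed. A matrix with unit diagonal satisfies the upper bound if it has at most $\beta$ non-zero entries per row, or if its graph can be coloured with $\beta$ colours. Property A is the case of two colours. Dense matrices satisfying (2) are admitted too. Let $\mathcal F$ consist of the coordinate vectors $e_a$ and the sums $e_a+e_b$ with $a\ne b$.

**Theorem 1.** *For every $\beta\ge1$ and $\epsilon>0$ there is a constant $C$ with the following property. Given $N\ge C$ and $\kappa\ge1$, one can draw, using only $N,\kappa,\beta,\epsilon$, a random list of directions $f_n\in\mathcal F$ and numbers $z_n$ with $\operatorname{Re}z_n\le0$, of length*

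$$L\le C\,N\,\kappa^{1/2+\epsilon}(\log N)^C .$$

*For each Hermitian positive semi-definite $A$ satisfying (2), with probability at least $1-1/N$, the $L$ steps (1) with*

$$\delta_n=-d\,\exp(z_n f_n^*Af_n),\qquad d=1-\frac1{4L},$$

*give $\|y_{L+1}-y\|_A\le\frac12\|y_1-y\|_A$ for every $y_1$ and every $c=Ay$. When the list is repeated periodically, the iterates then converge to a solution.*

A step reads at most two rows of $A$, and the iterate is the only quantity carried from one step to the next. To our knowledge, no bound sublinear in $\kappa$ was known for a prescribed iteration (1) with sparse directions on this class of matrices.

The idea is to let a part of the error itself serve as a momentum vector. That part has too few dimensions to hold a whole vector, so the work is done in a bounded number of stages. Each stage amplifies the slowly converging components and sets aside a fixed fraction of the dimensions.

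There are five sections. Section 1 treats steps with $|\delta_n|=1$ as unitary operators and shows how to combine them. Section 2 finds working space inside the error vector. Section 3 constructs the stages, and Section 4 assembles the schedule. Section 5 proves that the exponent is best possible and lists what remains open.

Several tools are borrowed. Coupling to a second space in order to take the square root of a spectral gap is the gap amplification of Somma and Boixo (2013), who adjoin that space to the problem. Lemma 1 adapts the composition method of Suzuki (1990), and Lemma 2(c) is Fourier synthesis as in Pryor and Khaneja (2006). Lemma 3 follows Chenakkod, Dereziński, Dong and Rudelson (2024). The use of a sketch to control the large singular values is familiar from randomized preconditioning (Frangella, Tropp and Udell, 2023).

## 1.) Relaxation Without Loss of Energy

Put $P=A^{1/2}$ and represent the error by $x=P(y_n-y)$. This vector lies in $\mathcal X=\operatorname{range}A$, and its Euclidean length is $\|y_n-y\|_A$. Our operators act on $\mathcal X$. With $p=Pf$, a step (1) multiplies $x$ by

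$$I-(1+\delta)\,pp^*/p^*p .$$

For $\delta=-\exp(zf^*Af)$ this operator is $\exp(z\,pp^*)$. The factor $d$ will be inserted only at the end.

We need a closed form for a sweep. Let $f_1,\dots,f_n\in\mathcal F$ have disjoint supports, let $J=(p_1,\dots,p_n)$, and let $R$ be the strictly lower triangular part of $J^*J$. Write $\exp(z_ap_ap_a^*)=I+\theta_ap_ap_a^*$, taking $\theta_a=z_a$ if $p_a=0$, and let $\Theta=\operatorname{diag}(\theta_a)$. Let $\xi_a$ be $p_a^*$ times the error just before step $a$. The sweep then maps $x$ to

$$x+J\Theta\xi,\qquad\text{where }(I-R\Theta)\xi=J^*x. \tag{3}$$

Here $\|J\|^2\le2\beta$. Also $\|R\|\le2\beta\lceil\log_2N\rceil$, because repeated bisection writes $R$ as a sum of at most $\lceil\log_2N\rceil$ matrices, each a direct sum of submatrices of $J^*J$.

Next comes the accounting. Put

$$\ell=\log(N\kappa),\qquad \Lambda=\ell\kappa .$$

Call a quantity *mild* if it is at most $\ell^c$, with $c$ depending only on $\beta$. Write $u\lesssim v$ if $u$ is at most a mild multiple of $v$. A matrix is *sparse* if it is real, its entries are mild in magnitude, and each row and column has a mild number of non-zero entries. We may enlarge $\kappa$ by a constant factor, so we take it to be a large power of $4$.

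A *word* is a product of steps $\exp(it\,pp^*)$ with $t$ real and $f\in\mathcal F$. Words are unitary, and the inverse of a word is a word of the same length.

We say that a unitary operator $U$ has **price** $T\ge1$ if, for every positive integer $q$, there is a constant $c_q=c_q(\beta)$ such that, when $\kappa\ge c_q$, our construction supplies

$$\text{a word of at most } NT\kappa^{1/q}\ell^{c_q}\text{ steps that lies within }\Lambda^{-q}\text{ of }U .$$

The operator $U$ will depend on $A$. The list of pairs $(f,t)$ in the word never will. A Hermitian operator $X$ has price $T$ if $e^{itX}$ has price $T$, uniformly for $-1\le t\le1$. Our constructions are nested to a depth bounded in terms of $\beta$, so their constants can be chosen uniformly.

The following facts are immediate on increasing $q$.

- Mild factors in a price may be dropped, and prices add in a product of at most $\Lambda^c$ factors.
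- If $X$ has price $T$ and $|t|\le\Lambda^c$, then $tX$ has price $T(1+|t|)$.
- If $X$ and $U$ have prices $T$ and $T'$, then $UXU^*$ has price $T+T'$.
- Changing $X$ by a Hermitian operator of norm $\lesssim e^{-c\ell^2}$ does not change its price, since $\log\Lambda\le2\ell$.

**Lemma 1.** *Let $U(h)$ be analytic with $\|U(h)\|\le3$ on the disc $|h|\le1/\Gamma$, where $\Gamma\ge1$ is mild. Suppose that $U(0)=I$ and $U'(0)=iX$, and that $U(h)$ is unitary with price $T$, uniformly for real $h$ in the disc. Then $X$ has price $T$.*

*Proof.* Put $U_2=U$, and for $j\ge2$ put

$$U_{j+1}(h)=U_j(ah)^2\,U_j(bh)^{-1},\qquad a=\frac1{2-2^{1/j}},\quad b=2^{1/j}a .$$

Since $2a-b=1$ and $2a^j=b^j$, induction gives $U_j(h)=e^{ihX}+O(h^j)$.

The inverse $U(h)^{-1}=U(\bar h)^*$ is also bounded by $3$ on the disc, and $\|X\|\le3\Gamma$. Cauchy's estimates therefore give

$$\|U_j(h)-e^{ihX}\|\le C_j(\Gamma|h|)^j\qquad\text{for }|h|\le1/(C_j\Gamma),$$

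with $C_j$ depending only on $j$.

Take $j=2q^2+1$ and $n=\lceil C'\Gamma^2\Lambda^{1/(2q)}\rceil$, with $C'$ large in terms of $q$. For $|t|\le1$, the operator $U_j(t/n)^n$ is within $\frac12\Lambda^{-q}$ of $e^{itX}$. It is a product of $3^{j-2}n$ factors $U(h)^{\pm1}$ with real $h$. Replace each factor by its word for a sufficiently large index $q'\ge2q$. ∎

Call a fixed function $\varphi$ *admissible* if

$$\varphi(\theta)=\sum_{n\in\mathbb Z}\varphi_ne^{in\theta/5}\quad(|\theta|\le14),\qquad \varphi_n\text{ real},\quad|\varphi_n|\le Ce^{-c\sqrt{|n|}} .$$

The usual cut-off functions built from $e^{-1/\theta}$ are of Gevrey class $2$, and so have this Fourier decay. Thus an admissible function can be prescribed to equal given polynomials on finitely many disjoint closed subintervals of $[-14,14]$, subject to $\varphi(-\theta)=\overline{\varphi(\theta)}$.

**Lemma 2.**

*(a) A sum of a mild number of Hermitian operators, each of mild norm and price $T$, has price $T$.*

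*(b) If $K$ is sparse and symmetric, then $PKP$ has price $1$.*

*(c) Let $X,Y$ be Hermitian, of mild norm and price $T$. Then $i(XY-YX)$ has price $T$. If $\|X\|\le7$, $\varphi$ is admissible, and $\Pi_\lambda$ denotes the spectral projector of $X$ for $\lambda$, then*

$$\sum_{\lambda,\lambda'}\varphi(\lambda-\lambda')\,\Pi_\lambda Y\Pi_{\lambda'} \tag{4}$$

*has price $T$.*

*Proof.* For (a), apply Lemma 1 to $U(h)=\prod_je^{ihX_j}$.

For (b), split the graph of $K$ into a mild number of matchings. This writes $K$ as a sum of a mild number of matrices $\sum_at_af_af_a^*$, each with mild real coefficients and with directions $f_a\in\mathcal F$ of disjoint supports. One of these matrices corrects the diagonal. For each of them, (3) shows that $U(h)=\prod_a\exp(iht_ap_ap_a^*)$ satisfies the hypotheses of Lemma 1. Now use (a).

The operator (4) equals $\sum_n\varphi_ne^{inX/5}Ye^{-inX/5}$. The terms with $|n|>\ell^4$ may be discarded, and (a) applies to the rest. For the commutator, divide $X$ by a mild bound for its norm and take $\varphi(\theta)=i\theta$. ∎

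## 2.) Working Space Inside the Error

Let $\eta>0$ be a small absolute constant. With a small $c_0=c_0(\eta)>0$, put

$$m=\lfloor c_0N/\beta\rfloor,\qquad k=\lfloor c_0m\rfloor,\qquad s=\lceil\log^5N\rceil .$$

A *sketch* is a random matrix whose independent entries equal $1$ and $-1$ with probability $s/(2m)$ each, and are otherwise $0$.

**Lemma 3.** *If $c_0$ is small enough, each of the following holds with probability tending to $1$ as $N\to\infty$, uniformly in the other data.*

*(a) For a $3m\times N$ sketch $S$, all $3m$ singular values of $V=(m/(sN))^{1/2}PS^T$ lie in $[1-\eta,1+\eta]$.*

*(b) For an $m\times rm$ sketch $S$ and a fixed subspace of $\mathbb C^{rm}$ of dimension at most $k$,*

$$(1-\eta)\|u\|\le s^{-1/2}\|Su\|\le(1+\eta)\|u\|\quad\text{on that subspace}.$$

*Proof.* We use the spectrum universality theorem of Brailovskaya and van Handel (2024). Let $Z$ be a Hermitian matrix of order $n$, equal to a constant matrix plus a sum of independent centred Hermitian matrices of norm at most $\rho$. Put

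$$v^2=\|\mathbb E(Z-\mathbb EZ)^2\|,\qquad v_*^2=\sup_{\|u\|=\|w\|=1}\mathbb E|u^*(Z-\mathbb EZ)w|^2 .$$

The theorem compares $Z$ with a Gaussian Hermitian matrix of the same mean and covariance. With probability at least $1-ne^{-t}$, the Hausdorff distance between their spectra is at most an absolute constant times

$$v_*t^{1/2}+\rho^{1/3}v^{2/3}t^{2/3}+\rho t. \tag{5}$$

Let $M=V$ in case (a). In case (b), let $M$ be $s^{-1/2}S$ times an orthonormal basis of the subspace. In both cases $\mathbb EM^*M=I$; in (a) this uses $\operatorname{tr}A=N$.

First replace the entries of $S$ by real Gaussians of the same variance. For a unit vector $u$, the length $\|Mu\|$ is then a Lipschitz function of standard Gaussians, with constant $(\beta/N)^{1/2}$ in (a) and $m^{-1/2}$ in (b). The number of columns of $M$ times the square of this constant is at most $3c_0$. Gaussian concentration and a $\frac14$-net of the unit sphere place all singular values within $\eta/2$ of $1$, with probability tending to $1$.

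Now apply the theorem to

$$Z=\begin{pmatrix}I&M\\M^*&0\end{pmatrix}.$$

Here $n\le2N$, $v\le1$, $v_*\le m^{-1/2}$ and $\rho\le s^{-1/2}$. With $t=2\log N$, the quantity (5) tends to $0$. Each singular value $\tau$ of $M$ gives an eigenvalue $\frac12(1-\sqrt{1+4\tau^2})\le0$ of $Z$, and all other eigenvalues are at least $1$. Hence the bounds on the singular values pass from the Gaussian matrix to $M$. ∎

We shall use only mild $r$. By Chernoff's bound, with probability tending to $1$ there are at most $\ell^6$ non-zero entries in every row and column of the sketch in (a), and of each $m\times m$ panel of the sketch in (b). A sketch that violates this is replaced by zero, so all our sketches are sparse.

Draw $V=(V_0,V_1,V_2)$ as in (a), with $m$ columns in each part. Until Section 4, assume that the conclusion of (a) holds. The operator

$$X_\circ=V_0V_0^*+4V_1V_1^*+6V_2V_2^*$$

has price $1$ by Lemma 2(b). Since $V$ is within $\eta$ of an isometry, the non-zero eigenvalues of $X_\circ$ form three clusters of $m$ each, within $1/10$ of $1$, $4$ and $6$. The three invariant subspaces have orthonormal bases

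$$W_j=V_j+O(\eta),\qquad j=0,1,2,$$

where $O(\eta)$ refers to the operator norm. We call these subspaces *registers*. Let $\mathcal Y$ be the null space of $X_\circ$ in $\mathcal X$, and $Q$ the projector onto $\mathcal Y$. Note that $QV=0$ exactly.

A *block* is an $N\times m$ matrix of mild norm whose columns lie in $\mathcal Y$. A block $B$ has *price $T$ in register $j$* if

$$X_j(B)=BW_j^*+W_jB^*$$

has price $T$. For $j=1,2$ and a real $m\times m$ matrix $K$, define

$$\mathcal L_j(K)=(W_0^*V_0)K(V_j^*W_j)+(W_0^*V_j)K^T(V_0^*W_j),\qquad M_j=\mathcal L_j(I). \tag{6}$$

The bracketed factors are $I+O(\eta)$ in the first term and $O(\eta)$ in the second. We take $\eta$ so small that the singular values of $M_j$ lie in $[0.9,1.1]$.

**Lemma 4.**

*(a) If $Y$ is Hermitian, of mild norm and price $T$, then $QYW_0$ has price $T$ in register $0$.*

*(b) If $B$ has price $T$ in register $0$ and $K$ is sparse, then $B\mathcal L_j(K)$ has price $T$ in register $j$.*

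*(c) Let $C_1,C_2$ have price $T$ in registers $1,2$ respectively. Put $Z=C_1C_1^*+C_2C_2^*$ and $\psi_t(z)=\sin(t\sqrt z)/\sqrt z$. For $0\le t\le\sqrt\kappa$, the blocks*

$$F_j=\psi_t(Z)\,C_jM_j^*,\qquad j=1,2,$$

*have price $T(1+t)$ in register $0$, and*

$$\tfrac12\sin^2(t\sqrt Z)\le F_1F_1^*+F_2F_2^*\le2\sin^2(t\sqrt Z).$$

*(d) Let $B$ and $G$ have price $T$ in registers $0$ and $1$ respectively, with $\|G\|\le2$. If $g$ is real, even and admissible, then $g(\sqrt{GG^*})B$ has price $T$ in register $0$.*

*Proof.* The twelve differences between distinct members of $\{0,1,4,6\}$ are distinct non-zero integers. Let $\Pi,\Pi'$ be two different projectors among $Q$ and the $W_jW_j^*$, and let $\zeta\in\{\pm1,\pm i\}$. Lemma 2(c), applied with $X_\circ$, shows that

$$\zeta\,\Pi Y\Pi'+\bar\zeta\,\Pi'Y\Pi\quad\text{has the price of }Y. \tag{7}$$

This proves (a). It also shows that a factor $i$ in a block does not affect its price.

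By Lemma 2(b), $V_0KV_j^*+V_jK^TV_0^*$ has price $1$. By (7), so does

$$Y_j(K)=W_0\mathcal L_j(K)W_j^*+W_j\mathcal L_j(K)^*W_0^* .$$

Direct multiplication gives

$$i\bigl(X_0(B)Y_j(K)-Y_j(K)X_0(B)\bigr)=X_j\bigl(iB\mathcal L_j(K)\bigr),$$

which proves (b).

For (c), put $X=X_1(C_1)+X_2(C_2)$. Then $XW_0=0$, $XW_j=C_j$, and $X^2=Z$ on $\mathcal Y$. The exponential series gives $Qe^{itX}W_j=i\psi_t(Z)C_j$. The operator $Y=e^{itX}Y_j(I)e^{-itX}$ has price $T(1+t)$, and $QYW_0=iF_j$. Apply (a). The inequalities follow from the bounds on $M_j$.

For (d), take $X=X_1(G)$, $Y=X_0(B)$ and $\varphi=g$ in (4). Since $XW_0=0$, the resulting operator maps $W_0$ to $g(X)B=g(\sqrt{GG^*})B$. Apply (a) again. ∎

Part (c) is the source of the speed. It multiplies small singular values by about $t$, and thus small eigenvalues by about $t^2$, while it multiplies the price only by $1+t$.

## 3.) Amplification and Deflation

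At the start of each stage we have:

- a power of two $\nu\in[\kappa^{-1/2},1]$;
- a mild number of *active* blocks $B_1,\dots,B_r$, each of price $T=\nu\sqrt\kappa$ in register $0$;
- one *retired* block from each earlier stage, of norm at most $2$ and price $\sqrt\kappa$ in register $1$.

Write $B=(B_1,\dots,B_r)$, and let $D$ consist of the retired blocks side by side. We want to maintain the inequality

$$\|v\|\lesssim\nu^{-1}\|B^*v\|+\|D^*v\|\qquad\text{for all }v\in\mathcal Y, \tag{8}$$

while raising $\nu$ to $1$.

To begin, divide the columns of $P$ into groups $P_j$ of $m$, padding the last with zeros. The operator $P_jV_0^*+V_0P_j^*$ has price $1$. By Lemma 4(a), so has the block $B_j=QP_j(V_0^*W_0)$. Since

$$BB^*\ge\tfrac12QAQ\ge Q/(2\kappa),$$

inequality (8) holds with $\nu=\kappa^{-1/2}$ and no retired blocks.

Fix an even admissible function $g$ with $0\le g\le1$, $g(0)=1$, and $g(\theta)=0$ for $\frac16\le|\theta|\le14$. A stage consists of four operations.

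**(i)** Choose $\sigma$ uniformly among the powers of two in $[\nu,1]$. Draw a new $m\times rm$ sketch $S=(S_1,\dots,S_r)$ and form

$$C=\sum_jB_j\,\mathcal L_1(S_j^T).$$

This block has price $T$ in register $1$.

**(ii)** Put $Z_j=CC^*+B_jM_2M_2^*B_j^*$. Let $\Gamma\ge1$ be a mild power of two, fixed beforehand, that bounds every $\|Z_j\|^{1/2}$. For each $j$ and each power of two $t\in[1/\Gamma,1/\sigma]$, apply Lemma 4(c) to the pair $C,\ B_jM_2$. Let $\hat B$ consist of all the resulting blocks.

**(iii)** Choose $\tau$ uniformly in $[0,1/\sigma]$ and retire the block

$$G=\psi_\tau(CC^*)\,CM_1^*M_1 .$$

By Lemma 4(c) and (b), it has price $T/\sigma$ in register $1$. It satisfies

$$\tfrac12\sin^2(\tau\sqrt{CC^*})\le GG^*\le2I. \tag{9}$$

**(iv)** Put $\Phi=g(\sqrt{GG^*})$. The new active blocks are those of $B'=\Phi\hat B$. The new value of $\nu$ is $\nu'=\nu/\sigma$.

By Lemma 4(d), the new active blocks have price $T/\sigma=\nu'\sqrt\kappa\le\sqrt\kappa$. Their number is mild and their norms are at most $2$. These facts hold however the random choices fall.

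**Lemma 5.** *Suppose that (8) holds before a stage. With conditional probability whose reciprocal is mild, (8) holds after the stage and, in addition,*

$$\nu'=1\qquad\text{or}\qquad\operatorname{rank}B'\le\operatorname{rank}B-k/10 .$$

*Proof.* Let $s_k$ be the $k$-th largest singular value of $B$. If $s_k<\nu$, call $\sigma=\nu$ the right choice. Otherwise the right choice is the largest power of two not exceeding $\min(1,s_k)$. It is made with probability at least $1/(1+\log_2\kappa)$, and we assume that it has been made. Since $\|B\|$ is mild, we have $s_k\lesssim\sigma$ in either case.

*The sketch.* We have $C^*=\mathcal SB^*$, where

$$\mathcal Su=\sum_j\mathcal L_1(S_j^T)^*u_j ,\qquad\|\mathcal S\|\lesssim1 .$$

Let $\mathcal E$ be the span of $k$ leading right singular vectors of $B$. By (6), $\mathcal S$ is a sum of two terms. The first is $S$ multiplied on both sides by fixed matrices $I+O(\eta)$. The second is $(S_1^T,\dots,S_r^T)$, which is also a sketch, multiplied on both sides by fixed matrices $O(\eta)$.

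Apply Lemma 3(b) to the two fixed images of $\mathcal E$. With probability at least $\frac12$,

$$\|\mathcal Su\|\ge(1-O(\eta))\sqrt s\,\|u\|\ge\|u\|\qquad(u\in\mathcal E). \tag{10}$$

Assume this too. For any $x$, the part of $B^*x$ orthogonal to $\mathcal E$ has length at most $s_k\|x\|$. Therefore

$$\|B^*x\|\lesssim\|C^*x\|+\sigma\|x\|. \tag{11}$$

*Preservation of (8).* For $0\le\theta\le\Gamma$, the values $t$ used in (ii) satisfy

$$\sum_t\sin^2(t\theta)\ge\frac15\,\frac{\theta^2}{\theta^2+\sigma^2}.$$

To see this, use $t=1/\sigma$ if $\theta\le\sigma$, and otherwise use the $t$ for which $\frac12<t\theta\le1$. Consequently

$$\hat B\hat B^*\ge\tfrac1{10}\sum_jZ_j(Z_j+\sigma^2)^{-1}.$$

Take $w\in\mathcal Y$, and put $\alpha=\|\hat B^*w\|$ and $u_j=\sigma^2(Z_j+\sigma^2)^{-1}w$. Then $u_j\in\mathcal Y$ and

$$\sigma^{-2}u_j^*Z_ju_j+\|w-u_j\|^2=w^*Z_j(Z_j+\sigma^2)^{-1}w\le10\alpha^2 .$$

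Thus

$$\|w-u_j\|\lesssim\alpha,\qquad\|C^*u_j\|\lesssim\sigma\alpha,\qquad\|B_j^*u_j\|\lesssim\sigma\alpha .$$

Applying (11) to $u_1-u_j$ gives $\|B_j^*(u_1-u_j)\|\lesssim\sigma\alpha$. Hence $\|B_j^*u_1\|\lesssim\sigma\alpha$ for every $j$, and so $\|B^*u_1\|\lesssim\sigma\alpha$.

Now apply (8) to $u_1$. Since $\sigma/\nu\ge1$ and $\|D\|$ is mild, we obtain

$$\|w\|\lesssim(\sigma/\nu)\,\|\hat B^*w\|+\|D^*w\| .$$

Finally, take $w=\Phi v$ with $v\in\mathcal Y$. Because $g$ is Lipschitz and $g(0)=1$, we have $\|v-w\|\lesssim\|G^*v\|$. It follows that

$$\|v\|\lesssim(\nu')^{-1}\|B'^*v\|+\|D^*v\|+\|G^*v\| ,$$

which is (8) for the next stage.

*Progress.* If $s_k<\nu$, then $\nu'=1$. Otherwise $s_k\ge\sigma$. By (10), $\|C^*x\|\ge\sigma\|x\|$ on the span of the $k$ leading left singular vectors of $B$. So $C$ has $k$ singular values that are at least $\sigma$.

For each such singular value $\theta$,

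$$\mathbb E\sin^2(\tau\theta)=\frac12-\frac{\sin(2\theta/\sigma)}{4\theta/\sigma}\ge\frac14 .$$

The fraction of these $k$ values with $\sin^2(\tau\theta)\ge\frac1{16}$ therefore has mean at least $\frac3{16}$. It is at least $\frac1{10}$ with probability at least $\frac1{12}$.

In that event, (9) gives $GG^*$ at least $k/10$ eigenvalues that are at least $\frac1{32}>\frac1{36}$. The operator $\Phi$ annihilates their eigenvectors, and these lie in $\operatorname{range}C\subseteq\operatorname{range}B$. Also $\operatorname{range}\hat B\subseteq\operatorname{range}B$. Hence $\operatorname{range}B'$ is contained in $\Phi(\operatorname{range}B)$, whose dimension is at most $\operatorname{rank}B-k/10$. ∎

Run $\lfloor10N/k\rfloor+1$ stages. This number is bounded in terms of $\beta$. The rank cannot fall by $k/10$ at every stage, and once $\nu$ equals $1$ it stays there.

Let $\mathcal B$ be the list of the final active blocks and all the retired blocks. It has mild length, and each member has norm at most $2$ and price $\sqrt\kappa$ in its register. With a probability whose reciprocal is mild, (8) holds with $\nu=1$, that is,

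$$\|v\|^2\lesssim\sum_{F\in\mathcal B}\|F^*v\|^2\qquad\text{for all }v\in\mathcal Y. \tag{12}$$

The choices of $\sigma$, $S$ and $\tau$ were all made without reference to $A$.

## 4.) The Schedule

So far no energy has been removed. For that purpose we use one under-relaxed sweep along the coordinates,

$$\Delta=\prod_{a=1}^N\exp(-p_ap_a^*),\qquad p_a=Pe_a .$$

Apply (3) with $J=P$. Here $|\theta_a|\le1$, so $\|Px\|\lesssim\|\xi\|$. If $p_a\ne0$, step $a$ lowers $\|x\|^2$ by

$$\frac{1-e^{-2\|p_a\|^2}}{\|p_a\|^2}\,|\xi_a|^2\ge\frac{|\xi_a|^2}{1+\beta},$$

and if $p_a=0$ then $\xi_a=0$. Moreover $\|(I-Q)x\|\le2\|V^*x\|\lesssim\|Px\|$. Therefore

$$\|(I-Q)x\|^2\lesssim\|x\|^2-\|\Delta x\|^2. \tag{13}$$

A *round* is defined as follows. Draw the registers and the stages afresh. Choose $F\in\mathcal B$ uniformly, and put $U=\exp(\frac i2X_j(F))$, where $j$ is the register of $F$. With probability $\frac12$ apply $\Delta$; otherwise apply $\Delta U$.

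Since $\|F\|\le2$,

$$\|(I-Q)UQx\|=\bigl\|\sin(\tfrac12\sqrt{FF^*})\,Qx\bigr\|\ge\tfrac13\|F^*Qx\| ,$$

and so

$$\|F^*Qx\|\le3\|(I-Q)Ux\|+3\|(I-Q)x\| .$$

Suppose that the conclusion of Lemma 3(a) and inequality (12) both hold. Combining the last inequality with (12) and (13), we find that $\|x\|^2$ is at most a mild multiple of the mean loss of energy in the round. The mean is taken over $F$ and the final coin toss.

Now replace $U$ by its word. This changes the squared length of the result by at most $2\Lambda^{-q}\|x\|^2$. Since $\Lambda\ge\ell$, we can fix $q\ge2/\epsilon$ so large that this is less than half of the mean loss just established.

If the random choices are unfavourable, the same recipe still produces a word within the same bound on its length, and the round still cannot increase $\|x\|$. Hence there is a mild $\Gamma$ such that the operator $E$ of a round satisfies

$$\mathbb E\|Ex\|^2\le(1-1/\Gamma)\|x\|^2\qquad\text{for every }x\in\mathcal X .$$

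Let $\bar E$ be the product of $\lceil\Gamma\log(16N^2)\rceil$ independent rounds. Summing over an orthonormal basis of $\mathcal X$ shows that its squared Frobenius norm has mean at most $1/(16N)$. By Markov's inequality, $\|\bar E\|\le\frac14$ with probability at least $1-1/N$. The number of steps is

$$L\le N\kappa^{1/2+\epsilon/2}\ell^{c}\le CN\kappa^{1/2+\epsilon}(\log N)^C ,$$

with constants depending only on $\beta$ and $\epsilon$.

Finally, multiply every $\delta_n$ by $d=1-1/(4L)$. Each step remains a contraction and changes by at most $1/(4L)$ in norm. The product therefore has norm at most $\frac12$.

When the list is repeated, $\|y_n-y\|_A$ decays geometrically. As in Kahan (1966), $\|y_{n+1}-y_n\|$ is at most a constant depending on $A$ times $\|y_n-y\|_A$. The iterates thus converge to a solution even when $A$ is singular. This completes the proof of Theorem 1. ∎

## 5.) A Negative Result and Some Open Problems

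The exponent in Theorem 1 cannot be improved, even by a schedule that is tailored to the matrix and may use arbitrary combinations of two coordinates.

**Theorem 2.** *Let $8$ divide $N$ and let $\kappa>1$. There is a positive definite matrix satisfying (2) with $\beta=2$ that has the following property. Consider any fixed list of $L$ steps (1), with $|\delta_n|\le1$ and at most two non-zero entries in each direction. If it halves $\|y_1-y\|_A$ for every $y_1$, then $L\ge N\sqrt\kappa/16$.*

*Proof.* Let $H$ be an orthogonal matrix of order $4$ with entries $\pm\frac12$. Let $A$ be a direct sum of copies of

$$\begin{pmatrix}I&(1-1/\kappa)H\\(1-1/\kappa)H^T&I\end{pmatrix}.$$

Half of its eigenvalues equal $1/\kappa$ and the others equal $2-1/\kappa$. Let $\Pi$ project onto the eigenspace for $1/\kappa$.

The off-diagonal entries of $A$ are at most $\frac12$ in magnitude, so $f^*Af\ge\frac12\|f\|^2$ for every permitted direction. The unit vector $p=Pf/\|Pf\|$ therefore satisfies $\|\Pi p\|\le\sqrt{2/\kappa}$.

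Let $E$ be the product of the steps taken so far, so that $\|E\|\le1$. In the Frobenius norm,

$$\|\Pi(I-(1+\delta)pp^*)E\|_F^2\ge\|\Pi E\|_F^2-2|1+\delta|\,\|E^*p\|\,\|E^*\Pi p\|\ge\|\Pi E\|_F^2-4\sqrt{2/\kappa}.$$

The quantity $\|\Pi E\|_F^2$ starts at $N/2$, and it is at most $N/8$ when $\|E\|\le\frac12$. Hence

$$L\ge\frac{3N\sqrt\kappa}{32\sqrt2}\ge\frac{N\sqrt\kappa}{16}.\qquad∎$$

For square-root lower bounds in the different model of matrix-vector products, see Dereziński, Epperly and Meyer (2026).

Theorems 1 and 2 determine the best exponent of $\kappa$ for prescribed relaxation of two unknowns at a time, under (2) with any fixed $\beta\ge2$. They leave three questions.

First, the proof uses both the directions $e_a+e_b$ and non-real parameters. It does not decide whether complex parameters along single coordinates would suffice.

Second, the number of stages grows with $\beta$, and every stage raises the power of the logarithm. We have no bound that is uniform in $\beta$.

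Third, the schedule is not a practical algorithm, and we have not examined its behaviour under rounding errors. A short schedule with the same exponent and moderate constants would be of much greater use.
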